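# Optimal Bandit Regret under Every Symmetric Norm, for Adaptive and Stochastic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson and Leith showed that, under full information, a Euclidean bound on the cost vectors gives regret and pseudo-regret free of the dimension. We ask what the geometry of the costs is worth under bandit feedback. For every symmetric norm, $d$ arms and $N\ge d$ turns, we determine up to universal constants the minimax expected regret to a fixed arm against an adaptive antagonist. On the Euclidean unit ball it is $\sqrt{N\log d}+d\log(2N/d)$. For $s$-sparse gains it is $\sqrt{sN\log(2d/s)}+d\log(2N/d)$. One algorithm attains all these rates, given only $d$, $N$ and the range of the costs. For i.i.d costs of Euclidean norm at most $L$, with a unique optimal arm and gap $\Delta$, it has pseudo-regret $O((L^2/\Delta+d)\log N)$, which is the optimal order as $N\to\infty$.

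## 1 Introduction and Related Work

An angler visits one of $d$ lakes each morning and learns only whether the fish are biting there. They bite in at most $s$ lakes on any day. After $N$ days she hopes to have caught nearly as much as the best single lake would have given her. If the fish follow a fixed random pattern, her shortfall over a long season need only be $O(\sqrt{sN})$. We will see that fish who remember her visits can enlarge it by a factor of order $\sqrt{\log(2d/s)}$, and by no more.

Formally the cost vectors $b_1,b_2,\ldots$ belong to a set $G\subset[-1,1]^d$. On each turn we select an arm and see only its cost. We want to know how the best possible regret depends on $G$. We also want a *universal* algorithm, meaning one that attains this regret and is also optimal for i.i.d costs.

Under full information Mourtada and Gaïffas [2019] proved Hedge is universal when $G$ is the cube. Anderson and Leith [2019] proved the subgradient algorithm has regret $O(L\sqrt N)$ and pseudo-regret $O(L^2/\Delta)$ when $G$ is a Euclidean ball of radius $L$. They concluded that the geometry should decide which algorithm to use. For later full-information work on choosing the regulariser see Gatmiry et al. [2024] and Gupta et al. [2026].

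Under bandit feedback the cube is well understood. The minimax regret has order $\sqrt{dN}$ [Auer et al. 2002, Audibert and Bubeck 2009], and there are universal algorithms [Bubeck and Slivkins 2012, Zimmert and Seldin 2021].

Less is known for other sets. For $s$-sparse gains Kwon and Perchet [2016] placed the regret between $\sqrt{sN}$ and $\sqrt{dN}$. Bubeck, Cohen and Li [2018] proved the upper bound $O(L\sqrt{N\log d}+d\log N)$. The lower bounds we know of have order $L\sqrt N$; see also Gerchinovitz and Lattimore [2016]. Tsuchiya et al. [2023] treat sparse costs in both settings at once, with extra logarithmic factors. Ito et al. [2022] get pseudo-regret in terms of the variances of the arms, but their antagonistic bound on the Euclidean unit ball has order $\sqrt{dN\log N}$.

Here we solve the problem, for adaptive antagonists, on every symmetric cost set. Section 2 defines these sets and an explicit number $\kappa(G)$. Our main result is that for all $N\ge d$ the minimax regret satisfies

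$$V_N(G)\asymp\kappa(G)\sqrt N+d\log(2N/d).$$

In Section 3 we prove the upper bound, with an algorithm that is not told $G$. In Section 4 we show the same algorithm is optimal for i.i.d costs with a unique optimal arm. In Section 5 we prove the lower bound. The antagonist tracks the player's evidence and moves noise onto the arms the player suspects. No i.i.d construction can replace this one. In Section 6 we treat sparse gains, where the cost set is not symmetric under changes of sign.

The upper bounds also hold against oblivious antagonists, but we do not determine the minimax regret in that case. We have not optimised the constants.

## 2 Terminology and Notation

Throughout $N\ge d\ge2$ and $\ell=\log_2(2N/d)$. We write $\mathcal S$ for the simplex, $e_j$ for the coordinate vectors, $\mathbf 1$ for their sum and $\|\cdot\|$ for the Euclidean norm. The symbol $\asymp$ means equality up to universal constant factors.

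On turn $n$ the antagonist chooses $b_n\in G$. The choice may be random and may depend on all earlier turns. Simultaneously the player draws an arm $I_n$ from some $x_n\in\mathcal S$, and then observes $b_n(I_n)$. The *regret* is

$$\max_{j\le d}\ \mathbb E\sum_{n=1}^N\big(b_n(I_n)-b_n(j)\big).$$

Note the maximum is outside the expectation. We write $V_N(G)$ for the minimax regret when the player knows $G$ and $N$.

For i.i.d cost vectors we write $a_1,a_2,\ldots$ and call the same quantity the *pseudo-regret*. It equals $\sum_j\Delta_j\mathbb E T_j$, where $\Delta_j$ is the suboptimality gap of arm $j$ and $T_j$ is the number of times it is played. The least positive gap is $\Delta$.

A *symmetric cost set* is a compact $G\subset[-1,1]^d$ that contains $e_1$ and is closed under permuting coordinates, changing their signs, and replacing them with zero. One example is the unit ball of any symmetric norm, scaled to give $e_1$ norm one. Another is the set of $s$-sparse vectors in the cube. We write $L=\max_{b\in G}\|b\|$.

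Let $h_k=2^{2^k}$ and $m_k=\lfloor 2d/h_k\rfloor$, and let $K$ be the largest $k$ with $h_k\le2d$. Thus $m_0=d$ and $m_{K+1}=0$. Write $Q_k(b)$ for the sum of the $m_k$ largest of $b(1)^2,\ldots,b(d)^2$. Define

$$\kappa(G)=\max\ \sum_{k=0}^K\sqrt{2^k\,\mathbb E\,Q_k(v)},\tag{1}$$

where the maximum is over random vectors $v$ with values in $G$. It is attained by compactness. Appendix B gives the following values.

| Cost set $G$ | Order of $\kappa(G)$ |
|---|---|
| $\ell_p$ ball, $1\le p\le2$ | $\sqrt{\log d}$ |
| $\ell_p$ ball, $2<p<\infty$ | $d^{1/2-1/p}\sqrt{\min\{p/(p-2),\log d\}}$ |
| Cube | $\sqrt d$ |
| $s$-sparse vectors in the cube | $\sqrt{s\log(2d/s)}$ |

## 3 Regret

The algorithm follows the regularised leader, and builds the regulariser as it plays. The pieces are the log-barrier and the convex functions

$$\Psi_k(x)=3-2^{-k}\sum_j\int_0^{x(j)}\ln_+\!\Big(\frac{h_{k+1}}{yd}\Big)\,\mathrm dy,\qquad \Phi(x)=1+\sum_j(1-x(j))\ln(1-x(j)).$$

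On $\mathcal S$ we have $0\le\Phi\le1$. The sum of integrals is concave and symmetric, so it is largest at the uniform distribution. There it equals $1+\ln h_{k+1}\le3\cdot2^k$. Hence $0\le\Psi_k\le3$.

The *layer* of a probability $p$ is the largest $k\ge0$ with $h_k\le2dp$, or zero if there is none. A probability in layer $k$ has $2p<h_{k+1}/d$. At most $m_k$ coordinates of any $x\in\mathcal S$ lie in layer $k$.

**Algorithm 1**

**Data:** The numbers $d$ and $N$.

Start with $B=0$, all $\gamma_j=3$, all $\beta_k=0$ and $\alpha=3$. On each turn $n$:

1. Put $F_n(x)=\sum_j\gamma_j\ln(1/x(j))+\sum_{k=0}^K\beta_k\Psi_k(x)+\alpha\Phi(x)$.
2. Let $x_n$ minimise $B\cdot x+F_n(x)$ over $\mathcal S$.
3. Draw $j=I_n$ from $x_n$. Put $p=x_n(j)$, observe $c=b_n(j)$, and add $(c/p)e_j$ to $B$.
4. If $p\le1/2$, let $k$ be its layer and put $z_n=c^2/(\gamma_j+2^{-k}\beta_kp)$. Add $z_n$ to $\beta_k$ and $z_n/\ln N$ to $\gamma_j$.
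5. If $p>1/2$, put $z_n=c^2(1-p)/\alpha$ and add it to $\alpha$.

Several ingredients are borrowed. Entropy was combined with a log-barrier by Bubeck, Cohen and Li [2018]. Separate barrier weights for the arms appear in Ito [2021], and $\Phi$ appears in Zimmert et al. [2019] and Ito et al. [2022]. Raising a weight by the error just incurred is the idea of AdaHedge [de Rooij et al. 2014]. The layers are what make the algorithm adapt to $G$.

**Theorem 1.** *Against any antagonist with costs in $[-1,1]^d$, Algorithm 1 has regret at most*

$$17\sum_{k=0}^K\Big(2^k\,\mathbb E\sum_{n=1}^NQ_k(b_n)\Big)^{1/2}+4d\ell.$$

*In particular if the costs lie in a symmetric cost set $G$, the regret is at most $17\kappa(G)\sqrt N+4d\ell$.*

The strategy is to bound the regret by $Z=\sum_nz_n$. We then split $Z$ by layers to get Theorem 1, and by arms to get the stochastic bound. The first lemma is standard. Write $D_f(y,p)=f(y)-f(p)-f'(p)(y-p)$.

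**Lemma 1.** *Suppose steps 2 and 3 are run for at most $N$ turns with regularisers $F_1\le F_2\le\ldots\le F_{\rm end}$, each known before its turn. Suppose each is a sum over coordinates of $C^1$, piecewise $C^2$ functions $f$ on $(0,1)$ with $f''(y)\ge3/y^2$. For $u=(1-d/N)e_i+\mathbf 1/N$, the regret to arm $i$ is at most*

$$2d+\mathbb E\Big[F_{\rm end}(u)-\min_{\mathcal S}F_1+\sum_n\delta_n\Big],\qquad \delta_n=\sup_{0<y<1}\Big\{\frac cp(p-y)-D_f(y,p)\Big\},$$

*where $f$ is the summand of $F_n$ for the arm played.*

**Proof.** See Appendix A. □

**Lemma 2.** *In the setting of Lemma 1:*

*(a) If $f''(y)\ge M>0$ for $y\le2p$ then $\delta_n\le c^2/(2Mp^2)$.*

*(b) If $p>1/2$ and $f''(y)\ge\alpha/(1-y)$ with $\alpha\ge3$ then $\delta_n\le4c^2(1-p)/\alpha$.*

**Proof.** The expression in braces has derivative $-c/p-f'(y)+f'(p)$.

For $y\ge2p$ we have $f'(y)-f'(p)\ge3/(2p)$, so the derivative is negative. Hence in (a) we may restrict to $y\le2p$. There $D_f(y,p)\ge M(y-p)^2/2$, and maximising the quadratic gives the claim.

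In (b), if $1-y\ge2(1-p)$ then $f'(p)-f'(y)\ge3\ln2>1/p$, so the derivative is positive. Hence we may restrict to $1-y\le2(1-p)$. There $f''\ge\alpha/(2(1-p))$, which gives $\delta_n\le(c/p)^2(1-p)/\alpha$. □

**Lemma 3.** *Algorithm 1 has regret at most $4d\ell+6\,\mathbb EZ$.*

**Proof.** Suppose $p\le1/2$ lies in layer $k$. For $y\le2p$ we have

$$f''(y)\ge\frac{\gamma_j}{y^2}+\frac{2^{-k}\beta_k}y\ge\frac{\gamma_j+2^{-k}\beta_kp}{4p^2}.$$

Thus $\delta_n\le2z_n$. Since every coordinate of $u$ is at least $1/N$, the update raises $F_n(u)$ by at most $3z_n+z_n$. If instead $p>1/2$, then $\delta_n\le4z_n$ and the update raises $F_n(u)$ by at most $z_n$.

Finally $F_1(u)\le3d\ln N+3$ and $\min F_1\ge3d\ln d$. Now use Lemma 1 and $2d+3+3d\ln(N/d)\le4d\ell$. □

**Proof of Theorem 1.** At the end of play $Z=\sum_k\beta_k+A$, where $A=\alpha-3$.

An update in layer $k$ raises $\beta_k^2$ by $2\beta_kz_n+z_n^2\le3\cdot2^kc^2/p$. Condition on the past and on $b_n$. The expected increase is then at most $3\cdot2^k$ times the sum of $b_n(j)^2$ over the arms in layer $k$. There are at most $m_k$ such arms. By Jensen's inequality

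$$\mathbb E\beta_k\le\Big(3\cdot2^k\,\mathbb E\sum_nQ_k(b_n)\Big)^{1/2}.$$

Step 5 raises $A^2$ by

$$2Az_n+z_n^2\le2\alpha z_n=2c^2(1-p).\tag{2}$$

This is at most $Q_0(b_n)$, so $\mathbb EA\le(\mathbb E\sum_nQ_0(b_n))^{1/2}$. Since $6(\sqrt3+1)<17$, Lemma 3 gives the first claim. For the second take $v$ in (1) to be the cost vector on a uniformly random turn. □

## 4 Pseudo-Regret

The coefficient of $\sqrt N$ in Theorem 1 is $\kappa(G)$. In the stochastic setting only the Euclidean radius multiplies $1/\Delta$.

**Theorem 2.** *Suppose $a_1,a_2,\ldots\in[-1,1]^d$ are i.i.d with a unique optimal arm, which we label 1. Put $v_j=\mathbb E\,a_1(j)^2$ and $W=v_1/\Delta+\sum_{j\ge2}v_j/\Delta_j$. Algorithm 1 has pseudo-regret at most*

$$288\,W\ln(eN)+8d\ell.$$

*If all $\|a_n\|\le L$ then $W\le L^2/\Delta$.*

**Proof.** We use the self-bounding argument of Wei and Luo [2018] and Zimmert and Seldin [2021]. Let $R$ be the pseudo-regret. Put $t_j=\mathbb ET_j$ for $j\ge2$ and

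$$t_1=\sum_{j\ge2}t_j=\mathbb E\sum_n(1-x_n(1)).$$

Then $\Delta t_1+\sum_{j\ge2}\Delta_jt_j\le2R$. By Cauchy–Schwarz $\sum_j\sqrt{v_jt_j}\le\sqrt{2WR}$.

Let $Z_j$ be the running sum of $z_n$ over turns when arm $j$ is played with $p\le1/2$. Since $\gamma_j=3+Z_j/\ln N$, each such turn raises $Z_j^2$ by at most $2\gamma_jz_n\ln N\le2c^2\ln N$. Hence $\mathbb EZ_j^2\le2v_jt_j\ln N$ for $j\ge2$. The same holds for $j=1$, because $x_n(1)\le1-x_n(1)$ on the turns concerned.

Likewise (2) gives $\mathbb EA^2\le2\sum_jv_jt_j$, where for arm 1 we use the factor $1-p$. Since $Z=\sum_jZ_j+A$ we get

$$\mathbb EZ\le\big(\sqrt{2\ln N}+\sqrt2\big)\sum_j\sqrt{v_jt_j}\le2\sqrt{2WR\ln(eN)}.$$

By Lemma 3,

$$R\le4d\ell+\sqrt{288\,WR\ln(eN)}\le4d\ell+R/2+144\,W\ln(eN).$$

Rearranging completes the proof. □

The proofs of Theorems 1 and 2 still work if play stops before turn $N$. So if the horizon is unknown we can restart with horizons $d,d^2,d^4,\ldots$. This changes the constants and replaces $\ell$ with $\log N$.

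Next we use the method of Lai and Robbins [1985] to show both terms are needed, on every symmetric cost set.

**Theorem 3.** *Let $G$ be a symmetric cost set and $0<\Delta\le1/8$. Suppose an algorithm has pseudo-regret at most $N^{o(1)}$ for every law on $G$ with a unique optimal arm. For one such law, with all positive gaps equal to $\Delta$, its pseudo-regret $R_N$ satisfies*

$$\liminf_{N\to\infty}\frac{R_N}{\ln N}\ge\frac1{144}\Big(\frac{L^2}\Delta+d\Big).$$

**Proof.** Fix a vector in $G$ of norm $L$. Under $P$ the cost is a uniformly random signed permutation of this vector with probability $1/2$. It is $-e_1$ with probability $\Delta$, and zero otherwise.

For $j\ge2$ we build a law $P'$ on $G$ that gives arm $j$ mean $-2\Delta$ and leaves the other marginals alone. Let $D$ be the relative entropy of the $j$th marginal of $P$ with respect to that of $P'$. There are two constructions.

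- Move probability $2\Delta$ from the zero vector to $-e_j$. Then $D\le-\ln(1-4\Delta)\le8\Delta$.
- If $\Delta\le L^2/(8d)$, give $P'$ density $1-\theta a_1(j)$ for $\theta=4\Delta d/L^2\le1/2$. The sign of $a_1(j)$ is fair given everything else, so the other marginals are unchanged and $D\le\theta^2\,\mathbb E\,a_1(j)^2=8\Delta^2d/L^2$.

The chain rule and the Bretagnolle–Huber inequality [Lattimore and Szepesvári 2020, Lemma 15.1 and Theorem 14.2] give

$$P(T_j>N/2)+P'(T_j\le N/2)\ge\tfrac12\exp(-D\,\mathbb E_PT_j).$$

The left side is at most $N^{-1+o(1)}$ by assumption. Hence $\liminf R_N/\ln N\ge(d-1)\Delta/D$. This is at least $d/16$ by the first construction. If $L^2/\Delta\ge8d$ it is also at least $L^2/(16\Delta)$ by the second. The claim follows in either case. □

Even without a gap, long i.i.d sequences force no more than order $L\sqrt N$.

**Lemma 4.** *Fix a symmetric cost set $G$. For all large $N$ some algorithm has pseudo-regret at most $10L\sqrt N$ for every law on $G$.*

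**Proof.** Play each arm $\lceil N^{1/4}\rceil$ times, and let $\hat v_j$ be its empirical second moment plus $1/(2d)$. By Hoeffding's inequality all $v_j\le\hat v_j\le v_j+1/d$ with probability $1-o(1/N)$. On this event $\sum_j\hat v_j\le2L^2$.

On the remaining turns use the fixed regulariser $\sum_j\big(3\ln(1/x(j))-\sqrt{N\hat v_jx(j)}\big)$. Lemma 2(a) gives $\delta_n\le4\sqrt2\,c^2/\sqrt{pN\hat v_j}$. Its conditional expectation is at most $4\sqrt2\sum_j\sqrt{x_n(j)\hat v_j/N}\le8L/\sqrt N$. The regulariser contributes at most $L\sqrt{2N}+3d\ell$ in Lemma 1. All other terms are $o(\sqrt N)$ uniformly in the law. □

## 5 Adaptive Antagonists

In this section we show Theorem 1 cannot be improved, even by a player who knows $G$.

**Theorem 4.** *For every symmetric cost set $G$ and all $N\ge d\ge2$ we have*

$$V_N(G)\asymp\kappa(G)\sqrt N+d\ell.$$

We begin with the easy term.

**Lemma 5.** *If $G$ contains $0,-e_1,\ldots,-e_d$ then $V_N(G)\ge\sqrt{N/8}$ and $V_N(G)\ge d\ell/64$.*

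**Proof.** Let each cost be $-e_1$ or $-e_2$ according to a fair coin. The player's expected cost is at least $-N/2$. A simple random walk has $\mathbb E|S_N|\ge\sqrt{N/2}$, so the better arm has expected cost at most $-N/2-\sqrt{N/8}$. Some fixed sequence therefore gives the first bound.

For the second suppose an algorithm always has regret at most $R$, and put $r=16R/d$. Let the costs be i.i.d, equal to $-e_1$ with probability $1/4$ and zero otherwise. Some arm $j\ge2$ has $\mathbb ET_j\le4R/(d-1)\le r/2$. So $T_j\le r$ with probability at least $1/2$.

Now move probability $1/2$ from zero to $-e_j$. Each play of $j$ still returns zero with probability $1/2$. Hence $T_j\le r$ with probability at least $2^{-r}/2$, and $R\ge(N-r)2^{-r}/8$. Rearranging gives $r2^r\ge N/d$. This forces $2r\ge1$ and $2r\ge\log_2(N/d)$, so $r\ge\ell/4$. □

The remainder of the section deals with $\kappa(G)\sqrt N$. As in Auer et al. [2002] we give one hidden arm a small advantage. Adaptive antagonists were also used by Chase et al. [2025] to find a missing logarithm in bandits with expert advice.

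Our construction has two features. First, the variance of each arm grows linearly with the likelihood ratio in its favour. So the player learns most slowly about the arms she suspects most. Second, the arms pass through a sequence of stages at staggered times. This lets the antagonist use all the scales in (1) at once.

### The stages

Let $v$ attain the maximum in (1). We may assume $v(1)\ge\ldots\ge v(d)\ge0$. For $k\le K$, *block* $k$ is the set of coordinates $\{m_{k+1}+1,\ldots,m_k\}$. Its size $d_k$ satisfies $1\le d_k\le2d/h_k$. Put

$$q_k=\mathbb E\sum_{i\text{ in block }k}v(i)^2,\qquad w_k=\sqrt{2^kq_k},\qquad w=\sum_kw_k,\qquad\mu_k=w_k/w.$$

Since $\mathbb E\,Q_k(v)=\sum_{i\ge k}q_i$ we have

$$\kappa(G)\le\sum_iw_i\sum_{k\le i}2^{(k-i)/2}\le4w.\tag{3}$$

For now assume

$$w\sqrt N\ge32d\ell,\qquad\sqrt{2d}\,\log_2(2d)\le d/64.\tag{4}$$

Call $k$ a *stage* if $\mu_k\ge2^{-k}/8$ and $w_k\sqrt N\ge2^kd$. Give it length $\tau_k=\lfloor\mu_kN/2\rfloor$. Arm $j$ waits for $\lfloor(j-1)N/(2d)\rfloor$ turns. It then passes through the stages in increasing order, spending $\tau_k$ turns in stage $k$. Every arm finishes by turn $N$.

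**Lemma 6.** *The stages have total length at least $N/8$. On any turn at most $2\mu_kd$ arms are in stage $k$.*

**Proof.** The indices with $\mu_k<2^{-k}/8$ have total $\mu_k$ at most $1/4$.

Next consider the indices with $w_k\sqrt N<2^kd$. Those with $2^k\le2\ell$ contribute at most $4d\ell$ to $w\sqrt N$. The others have $\sqrt{h_k}>2N/d$. Since $q_k\le2d/h_k$, they satisfy $w_k^2N\le2^kd^2/\sqrt{h_k}$. They contribute at most $d\sum_k2^{k/2}h_k^{-1/4}\le4d$. By (4) these indices together have total $\mu_k$ at most $1/4$.

Thus the stages have total $\mu_k$ at least $1/2$. For a stage, (4) gives $\mu_kN\ge\mu_kd\ge d/(8\log_2(2d))\ge4$. Hence $\tau_k\ge\mu_kN/4$, which proves the first claim. The number of arms in stage $k$ is at most $2d\tau_k/N+1\le2\mu_kd$. □

### The antagonists

We define antagonists $P_0,P_1,\ldots,P_d$. Under $P_j$ the hidden arm is $j$, and under $P_0$ there is none. The advantage will be

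$$\varepsilon=\frac w{512\sqrt N}.$$

Each antagonist keeps numbers $M_{j,k}$, initially 1, and we write $M_j=\prod_kM_{j,k}$. Suppose arm $j$ is in stage $k$. Call it *exposed* if $M_{j,k}>h_k^{1/4}$. Define

$$\rho_j=\frac{d_k(1+M_j)}{256\,\mu_kd},\qquad\theta_j=\frac{\varepsilon d_k}{\rho_jq_k}=\frac{2^kd}{2w_k\sqrt N\,(1+M_j)}\le\frac12.\tag{5}$$

Call stage $k$ *crowded* if the sum of $\rho_j$ over its unexposed arms exceeds $d_k$. An arm is *active* if it is unexposed and is in a stage that is not crowded. Each turn proceeds as follows, with fresh randomness.

1. Draw a copy of $v$.
2. In each stage $k$ select at most $d_k$ active arms, so that active arm $j$ is selected with probability $\rho_j$. Lemma 11 in Appendix C does this, provided $\rho_j\le1$.
3. Map the selected arms into block $k$ by a uniformly random injection. Each takes the corresponding coordinate of $v$ as the absolute value of its cost. All other arms have cost zero.
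4. Choose the signs independently and fairly, with one exception. Under $P_j$, if arm $j$ is active, its cost is negative with probability $(1+\theta_j|b_n(j)|)/2$.
5. If the player picks an active arm $i$, in stage $k$, multiply $M_{i,k}$ by $1-\theta_ib_n(i)$.

The cost vector is a signed permutation of $v$ with some coordinates replaced by zero, so it lies in $G$. The next lemma shows step 2 is always possible.

**Lemma 7.** *An unexposed arm $j$ in stage $k$ has $M_j\le d/64$ and $\rho_j\le1/2$.*

**Proof.** Each factor in step 5 is at most 2, and $M_{j,i}$ stops changing once it exceeds $h_i^{1/4}$. Hence $M_{j,i}\le2h_i^{1/4}$ for $i<k$, and

$$M_j\le2^k\prod_{i\le k}h_i^{1/4}\le2^k\sqrt{h_k}.$$

This is at most $d/64$ by (4). Using $d_k\le2d/h_k$ and $\mu_k\ge2^{-k}/8$ we get $\rho_j\le4^k/(8\sqrt{h_k})$. This is at most $1/2$, since $2k\le2+2^{k-1}$ for every integer $k\ge0$. □

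Write $\mathbb E_j$ for expectation under $P_j$. The player's *view* consists of her internal randomness, her choices and her observations. The numbers $M_{j,k}$, and the status of every arm, are functions of the view.

Given the past, an active arm $j$ has second moment $\rho_jq_k/d_k$. Under $P_j$ its cost has density $1-\theta_jb_n(j)$ with respect to its law under $P_0$. Every other arm has the same symmetric law under both. We deduce three facts.

- $M_j$ is the density of the view under $P_j$ with respect to $P_0$.
- Under $P_j$, each $1/M_{j,k}$ and each $M_i$ with $i\ne j$ is a martingale of mean one.
- Under $P_j$, arm $j$ has conditional mean $-\varepsilon$ when it is active. All other conditional means are zero.

By the last fact the regret to arm $j$ under $P_j$ is

$$\varepsilon\sum_nP_j(\text{arm $j$ is active on turn $n$ and }I_n\ne j).\tag{6}$$

A turn spent in a stage fails to count only if the arm is crowded out, exposed, or active and played. We bound these in order.

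**Lemma 8.** *Suppose arm $j$ is in stage $k$ on turn $n$. Under $P_j$, the probability that it is unexposed and the stage is crowded is at most $1/32$.*

**Proof.** By Lemma 7 we have $\rho_j\le d_k/2$ on this event. So the other arms in the stage have total $\rho_i$ above $d_k/2$. There are at most $2\mu_kd$ of them and each has $\mathbb E_jM_i=1$. By (5) their expected total is at most $d_k/64$. Apply Markov's inequality. □

**Lemma 9.** *Let $X_j$ count the turns on which arm $j$ is exposed. Then $\frac1d\sum_j\mathbb E_jX_j\le9N/256$.*

**Proof.** Under $P_j$ suppose arm $j$ is played while active in stage $k$. Since $\ln(1-y)\le-y$, the conditional expected increase of $\ln M_{j,k}$ is at most

$$\theta_j\varepsilon=\frac{2^kd}{1024\,\mu_kN}\cdot\frac1{1+M_j}.$$

The denominator cancels the change of measure. With $M_j$ evaluated before turn $n$,

$$\mathbb E_j\Big[\frac{1\{I_n=j\}}{1+M_j}\Big]=\mathbb E_0\Big[\frac{M_j\,1\{I_n=j\}}{1+M_j}\Big]\le P_0(I_n=j).$$

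Let $N_k$ be the expected number of turns, under $P_0$, on which the player picks an arm in stage $k$. Then $\sum_kN_k\le N$, and the final values of $M_{j,k}$ satisfy

$$\frac1d\sum_j\mathbb E_j\ln M_{j,k}\le\frac{2^kN_k}{1024\,\mu_kN}.\tag{7}$$

Put $g(y)=y+e^{-y}-1$. This is nonnegative and convex, with $g(0)=0$. Since $\mathbb E_j[1/M_{j,k}]=1$ we have $\mathbb E_j\,g(\ln M_{j,k})=\mathbb E_j\ln M_{j,k}$.

If arm $j$ is ever exposed in stage $k$, the final value has $\ln M_{j,k}>2^k(\ln2)/4$. By convexity $g(\ln M_{j,k})\ge2^kg((\ln2)/4)\ge2^k/72$. Markov's inequality and (7) now give

$$\frac1d\sum_j\mathbb E_jX_j\le\sum_k\tau_k\frac{72N_k}{1024\,\mu_kN}\le\frac{9N}{256}.\qquad\square$$

**Lemma 10.** *Under assumption (4) we have $V_N(G)\ge w\sqrt N/8192$.*

**Proof.** By Lemma 7 and the change of measure,

$$P_j(\text{arm $j$ is active on turn $n$ and }I_n=j)\le\frac d{64}P_0(I_n=j).$$

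Summing over $n$ and averaging over $j$ gives at most $N/64$. Combine this with Lemmas 6, 8 and 9. The average of (6) over $j$ is at least

$$\varepsilon\Big(\frac{31}{32}\cdot\frac N8-\frac{9N}{256}-\frac N{64}\Big)\ge\frac{\varepsilon N}{16}.$$

So for every algorithm one of the antagonists $P_j$ forces this much regret. □

**Proof of Theorem 4.** Theorem 1 is the upper bound, and Lemma 5 gives the term $d\ell$ of the lower bound. If (4) holds, the term $\kappa(G)\sqrt N$ follows from Lemma 10 and (3).

If the first part of (4) fails then $\kappa(G)\sqrt N\le128d\ell$, and there is nothing more to prove. If the second part fails then $d$ is below a universal constant, and hence so is $\kappa(G)$. In that case the bound $\sqrt{N/8}$ of Lemma 5 is enough. □

Specialising to the costs studied by Anderson and Leith we get the following.

**Corollary 1.** *On the Euclidean unit ball, for $N\ge d$, the minimax regret against adaptive antagonists has order $\sqrt{N\log d}+d\log(2N/d)$. Algorithm 1 attains it, and has pseudo-regret $O((1/\Delta+d)\log N)$ for i.i.d costs with a unique optimal arm.*

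Thus under bandit feedback the coefficient of $1/\Delta$ remains free of the dimension, while the coefficient of $\sqrt N$ does not. By Lemma 4, for large $N$ the antagonistic setting is harder than the stochastic setting by a factor of order $\sqrt{\log d}$.

## 6 Beyond Sign Symmetry

Let $G_s^-$ be the set of vectors in $[-1,0]^d$ with at most $s$ nonzero coordinates. These are the sparse gains of Kwon and Perchet [2016]. The construction above does not apply, since giving an arm more noise now makes it more profitable. Instead we keep the noise equal across a shrinking set of arms.

**Theorem 5.** *For $1\le s\le d\le N$ we have $V_N(G_s^-)\asymp\sqrt{sN\log(2d/s)}+d\ell$. Algorithm 1 attains this rate without knowing $s$.*

**Proof.** Theorem 1 and the table give the upper bound. Lemma 5 gives the term $d\ell$, and also settles the case $d<16$. Otherwise we may assume $d\ge16s$, after reducing $s$ by a bounded factor.

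Put $H=\lfloor\log_{16}(d/s)\rfloor$ and $\tau=\lfloor N/H\rfloor\ge N/(2H)$. We use $H$ phases of $\tau$ turns, and zero costs on any remaining turns. The phases have nested sets of arms, of sizes $16^Hs,\ldots,16s$, which are announced to the player. We arrange that at the start of each phase the hidden arm $J$ is uniform on the current set, given everything the player knows. For the first phase we simply draw it uniformly.

*One phase.* Let the current set $C$ have size $m$. If $m>8\sqrt{s\tau}$ all costs in the phase are zero. Otherwise put

$$p=\frac s{2m},\qquad\theta=\frac m{16\sqrt{s\tau}}\le\frac12.$$

Each $j\in C$ has a number $M_j$, initially 1, and is *active* while $1/2<M_j<2$. When an active arm is played, multiply $M_j$ by $1+\theta$ if the cost is $-1$, and by $1-\theta p/(1-p)$ if it is zero. Thus $1/4\le M_j\le4$ always.

Arms outside $C$ have cost zero. Each arm in $C$ has cost $-1$ with probability $p$ and zero otherwise, except that $J$ has probability $p(1+\theta)$ while active. These probabilities sum to at most $s$, so by Lemma 11 the cost vector can be made $s$-sparse.

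Condition on the start of the phase. Let $P_j$ be the law of the phase given $J=j$, and $P_0$ its law when no arm is favoured. Then $M_j$ is the density of the view under $P_j$ with respect to $P_0$. Let $T_j$ count plays within the phase. Under $P_0$ each factor has mean one and variance at most $2\theta^2p$, so

$$\mathbb E_0(M_j-1)^2\le8\theta^2p\,\mathbb E_0T_j.$$

An inactive arm has $|M_j-1|\ge1/2$. By Chebyshev's inequality and $M_j\le4$,

$$\frac1m\sum_{j\in C}P_j(j\text{ becomes inactive})\le\frac{128\,\theta^2p\tau}m=\frac14.$$

On each turn the player picks $J$ with probability at most $4/m\le1/4$. No arm ever has smaller conditional mean than $J$. Hence the phase contributes at least $\theta p\tau/2=\sqrt{s\tau}/64$ to the expected regret to $J$.

*The next set.* At the end of the phase the posterior $\pi$ of $J$ is proportional to $M_j$, or is uniform if the costs were zero. So all $\pi_j\le16/m$. Lemma 11 gives a law on subsets of size $m/16$ that includes each $j$ with probability $m\pi_j/16$. Draw the next set from this law conditioned on containing $J$. The factor $\pi_j$ cancels in Bayes' rule, so $J$ is uniform on the new set.

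*The total.* A phase with zero costs has $\sqrt{s\tau}/64<m/512$, and the sizes $m$ sum to at most $2d$. Averaging over $J$ gives

$$V_N(G_s^-)\ge\frac{\sqrt{sNH/2}}{64}-\frac d{256}.$$

Since $H\asymp\log(2d/s)$ and $V_N(G_s^-)\ge d/64$, the theorem follows. □

## Appendix A: Following the Regularised Leader

**Proof of Lemma 1.** Let $\hat b_n=(c/p)e_{I_n}$ and $B_n=\hat b_1+\ldots+\hat b_n$. Put $Y_n=\min_{\mathcal S}(B_{n-1}\cdot x+F_n(x))$.

The condition $f''\ge3/y^2$ forces $x_n$ into the relative interior of $\mathcal S$. So the gradient of the objective at $x_n$ is a multiple of $\mathbf 1$. For any interior $x$ we get

$$B_n\cdot x+F_n(x)=Y_n+\hat b_n\cdot x+D_{F_n}(x,x_n)\ge Y_n+\hat b_n\cdot x_n-\delta_n.$$

Here we kept only the coordinate $I_n$ of the Bregman divergence $D_{F_n}$, since the others are nonnegative.

The regularisers increase, so $Y_{n+1}\ge Y_n+\hat b_n\cdot x_n-\delta_n$. Sum over $n$ and bound the last minimum by its value at $u$:

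$$\sum_n\hat b_n\cdot(x_n-u)\le F_{\rm end}(u)-\min_{\mathcal S}F_1+\sum_n\delta_n.$$

Given the past and $b_n$, the vector $\hat b_n$ has mean $b_n$. Also $\hat b_n\cdot x_n=b_n(I_n)$ and $\sum_nb_n\cdot(u-e_i)\le2d$. Taking expectations completes the proof. □

## Appendix B: Values of $\kappa$

Put $t_k=\max_{b\in G}\sqrt{2^kQ_k(b)}$. Then $\max_kt_k\le\kappa(G)\le\sum_kt_k$. In our examples the two sides have the same order.

**The $\ell_p$ balls and the cube.** Let $r=\max\{0,1-2/p\}$, where $p=\infty$ for the cube. The largest value of $Q_k$ is $m_k^r$. Since $d/h_k\le m_k\le2d/h_k$ we have

$$t_k^2\asymp d^r\,2^k\,2^{-r2^k}.$$

Let $y=\min\{1/r,\log_2(2d)\}$. For $2^k\le y$ we have $t_k^2\asymp d^r2^k$. The maximum and the sum of these $t_k$ both have order $\sqrt{d^ry}$.

Further terms exist only when $y=1/r$. They have order $\sqrt{d^ry}\,\sqrt{x2^{-x}}$, where $x=r2^k>1$ doubles from term to term. Their sum is therefore $O(\sqrt{d^ry})$. Hence $\kappa(G)\asymp\sqrt{d^ry}$.

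**Sparse vectors.** Here $t_k^2=2^k\min\{s,m_k\}$. Let $k_0$ be the largest $k$ with $h_k\le2d/s$, so that $2^{k_0}\asymp\log(2d/s)$. For $k\le k_0$ we have $t_k^2=2^ks$. For $k=k_0+i$ with $i\ge1$ we have $m_k\le s\,h_{k_0+1}/h_k\le s\,2^{2-2^i}$. Hence $\sum_kt_k\asymp t_{k_0}\asymp\sqrt{s\log(2d/s)}$.

## Appendix C: Probability

The following is systematic sampling [Madow 1949].

**Lemma 11.** *Suppose $\rho_1,\ldots,\rho_m\in[0,1]$ have sum $t$. There is a random subset of $\{1,\ldots,m\}$, of size $\lfloor t\rfloor$ or $\lceil t\rceil$, that contains each $j$ with probability $\rho_j$.*

**Proof.** Partition $[0,t)$ into half-open intervals of lengths $\rho_j$. Let $U$ be uniform on $[0,1)$, and select $j$ if its interval meets $U+\mathbb Z$. Each interval contains at most one such point, and contains one with probability $\rho_j$. The number of points in $[0,t)$ is $\lfloor t\rfloor$ or $\lceil t\rceil$. □
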